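# Safe Bias Switching in Multi-Task Neural Controllers: The Cost of Light Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casti, Baggio, Zampieri and Pasqualetti proposed a recurrent neural controller that imitates several linear controllers by changing only its bias vector. This paper asks how many neurons are needed when the bias may vary arbitrarily in time. We call the network *safe* if it forgets its initial state exponentially, uniformly over all bias and input signals. Its linearizations must approximate the given stable controllers arbitrarily well in the $\mathcal H_2$ norm.

Fix the input and output dimensions and the order $n\ge2$, and let all poles have damping ratio greater than $\zeta$. We show that the worst-case size of a safe network is $\Theta(1/\zeta)$, however many controllers there are. For one second-order controller it is exactly $\lceil\pi/(2\arcsin\zeta)\rceil$, whereas two neurons suffice without safety. For arbitrarily many second-order controllers whose nonreal poles stay a fixed distance from the origin, it is $\pi/(2\zeta)+O(\zeta^{-2/3})$. The matching lower bounds use controllers that are fast compared with a neuron, but at every fixed frequency the size must still grow as a positive power of $1/\zeta$. We also determine exactly which nonreal poles are compatible with a quadratic certificate of safety at some network size.

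## I. Introduction

A controller that serves several tasks must be able to pass from one to another while it runs. In the architecture of [1], a task is selected by the bias of a recurrent network with fixed connectivity. The bias sets an equilibrium, and the linearization there is trained to match a desired linear controller. The design of switching mechanisms is left as future work in [1].

Stability of the trained linearizations says little about what happens when the bias moves. The state may fail to reach the new equilibrium, and a varying bias may amplify perturbations even if every linearization is stable. One would like a network that is free of both problems, whatever mechanism drives its bias. We ask which controllers such a network can implement, and with how many neurons. Every finite family of stable controllers can be implemented. The size is governed by damping rather than by the number of tasks.

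**Related work.** The expressive power of biases and gains is studied in [2], [3], and the universality of contracting continuous-time networks in [4]. Linear controllers admit realizations that tolerate arbitrary switching [5], but there each controller has its own state matrix.

Contraction conditions for the networks considered here are given in [6] for weighted $\ell_1$ and $\ell_\infty$ norms, and in [7], [8] for Euclidean norms. Diagonal stability guarantees convergence under a constant bias [9], but not contraction in a constant Euclidean metric [8, Prop. 9], [10, Thm. 7]. These results test a given connectivity matrix. Our lower bounds range over all matrices of a given size and all norms.

The closest antecedent of our threshold is the theorem of Dmitriev and Dynkin [11], which confines the eigenvalues of a Markov generator to a sector. Its argument by invariant polygons also appears in the theory of polyhedral Lyapunov functions [12]. Applied to a doubled state space, it gives our threshold for networks that contract in a weighted $\ell_\infty$ norm. The polygon idea and the extremal ring come from that work. In our proof the norm is arbitrary, and the polygon comes from the sign changes of the neuron inputs.

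**Paper contribution.** First, we construct safe controllers for arbitrary finite families of stable tasks, with a size bound that does not depend on the number of tasks. Second, we prove worst-case lower bounds that match in order for fixed dimensions and $n\ge2$. They match exactly for one second-order task. They match in the leading constant for any number of tasks of order two or three whose nonreal poles are bounded away from the origin. Third, we prove a polynomial lower bound at each fixed frequency. Fourth, we characterize the nonreal poles of networks whose safety has a quadratic certificate.

**Paper organization.** Section II states the problem, Section III gives the construction, and Section IV derives the upper and lower bounds. Section V lists what remains open.

## II. Problem setup and preliminary notions

The controller of [1] has $N$ neurons, $m$ inputs and $p$ outputs:
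$$\dot x=-x+\Phi(Wx+d)+Bu,\qquad y=Cx. \tag{1}$$
Here $\Phi$ applies $\phi(x)=\ln(1+e^x)$ to each entry. The time constant of a neuron is fixed and serves as the unit of time.

Let $\mathcal D$ be the set of diagonal matrices with entries, called *gains*, in $[0,1]$. Let $\mathcal D^\circ$ be the subset with gains in $(0,1)$, and put $A_D=-I+DW$. At an equilibrium, (1) has linearization $(A_D,B,C)$ with $D\in\mathcal D^\circ$. Every such $D$ is produced by some constant bias [1, Sec. II].

We call $W$ **safe** if there are $c,\mu>0$ such that, for all piecewise continuous signals $d$ and $u$, any two solutions of (1) satisfy
$$|x(t)-\tilde x(t)|\le ce^{-\mu t}|x(0)-\tilde x(0)|,\qquad t\ge0,$$
where $|\cdot|$ is the Euclidean norm. The following reduction uses the standard converse Lyapunov construction for linear differential inclusions [13].

**Theorem II.1 (Safety and time-varying gains).** *The matrix $W$ is safe if and only if*
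$$\dot\xi=A_{D(t)}\xi \tag{2}$$
*is exponentially stable, uniformly over piecewise continuous $D(t)\in\mathcal D$. In that case there are a norm $\|\cdot\|$ and $\mu>0$ such that, for all $D\in\mathcal D$ and $t,r\ge0$,*
$$\|e^{A_Dt}\|\le e^{-\mu t},\qquad \|(rI-A_D)^{-1}\|\le\frac1{r+\mu}. \tag{3}$$

*Proof.* Since $0<\phi'<1$, the difference of two solutions of (1) solves an equation of the form (2). This proves sufficiency.

Conversely, let $W$ be safe and let $D(t)$ take values in a compact subset of $\mathcal D^\circ$. Define $v$ by $\phi'(v_k(t))=D_{kk}(t)$, solve $\dot x=-x+\Phi(v)$, and set $d=v-Wx$. Then $x$ solves (1) with $u=0$, and (2) is its variational equation. Letting $\tilde x(0)\to x(0)$ gives $|\xi(t)|\le ce^{-\mu t}|\xi(0)|$. For general $D(t)$, apply this to $\varepsilon I+(1-2\varepsilon)D(t)$ and let $\varepsilon\to0$.

Define $\|\xi_0\|=\sup e^{\mu t}|\xi(t)|$, over all $t\ge0$ and all solutions of (2) that start at $\xi_0$. Concatenating gain signals gives the first bound in (3). The second follows from $(rI-A_D)^{-1}=\int_0^\infty e^{-rt}e^{A_Dt}dt$. ∎

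The *tasks* are stable minimal systems $\Sigma_i^{\rm D}=(A_i,B_i,C_i)$ of order $n$, for $i=1,\dots,M$. We add safety to the approximation problem of [1]:
$$\mathcal J_N=\inf_{\substack{W\in\mathbb R^{N\times N}\text{ safe}\\ B,\ C,\ D_1,\dots,D_M\in\mathcal D^\circ}}\ \sum_{i=1}^M\big\|\Sigma_i^{\rm D}-(A_{D_i},B,C)\big\|_{\mathcal H_2}^2 .$$
For safe $W$, every $A_D$ with $D\in\mathcal D$ is Hurwitz. By continuity we may therefore allow $D_i\in\mathcal D$. Adding disconnected neurons shows that $\mathcal J_N$ is nonincreasing in $N$.

We write poles as $s=-\sigma+\mathrm i\omega$ and take $\omega\ge0$ by conjugate symmetry. The *damping ratio* of $s$ is $\sigma/|s|$. Fix $n,m,p$, and let $0<\zeta<1$ and $\omega_0\ge0$. Define $N^\star(\zeta,\omega_0)$ as the least $N$ such that $\mathcal J_N=0$ for every finite family of tasks in which

- all poles have damping ratio greater than $\zeta$, and
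- all nonreal poles have modulus at least $\omega_0$.

Our problem is to determine $N^\star$. The answer is expressed through
$$L=L(\zeta)=\left\lceil\frac{\pi}{2\arcsin\zeta}\right\rceil\ \ge2 .$$

*Remark 1.* Safety is a property of the controller alone. It covers all bias signals, including those that leave the $M$ trained values, and our lower bounds rely on this. It implies that holding a trained bias, with $u=0$, brings the state to the trained equilibrium from any initial condition.

*Remark 2.* Without safety, one task needs only $n$ neurons: take $W=I+A_1$ and $D_1=I$. This choice can be unsafe even if every $A_D$ is Hurwitz. Consider the matrix $W=\begin{bmatrix}0&4\\-4&0\end{bmatrix}$ of [8], which realizes the poles $-1\pm4\mathrm i$. All eigenvalues of all $A_D$ have real part $-1$. Yet applying $D=\operatorname{diag}(1,0)$ and $D=\operatorname{diag}(0,1)$ for one time unit each gives a transition matrix of spectral radius $(7+4\sqrt3)e^{-2}>1$.

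## III. Ring-based multi-task control

We build a safe controller from modules, one for each real pole or conjugate pair. The first lemma turns a sum of rank-one terms into a network with one neuron per term. This device is familiar from low-rank networks [14] and gain tuning [3].

**Lemma III.1 (One neuron per rank-one term).** *Let $g_1,\dots,g_N$ span $\mathbb R^q$, let $w_1,\dots,w_N\in\mathbb R^q$, and put $F_D=\sum_kD_{kk}g_kw_k^\top$. Suppose that $\dot z=(-I+F_{D(t)})z$ is exponentially stable, uniformly over gain signals. Then, for any $\bar B,\bar C$, there is a safe network with $N$ neurons such that $(A_D,B,C)$ and $(-I+F_D,\bar B,\bar C)$ have the same transfer function for every $D\in\mathcal D$.*

*Proof.* Let $U$ and $V$ have columns $g_k$ and $w_k$. Set $W=V^\top U$ and $C=\bar CU$, and choose $B$ with $UB=\bar B$. The identity $UA_D=(-I+F_D)U$ gives equality of the transfer functions. Along (2), the vector $z=U\xi$ decays exponentially, uniformly in the gains. So does $\xi$, because $\dot\xi=-\xi+D(t)V^\top z$. ∎

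Fix integers $h\ge1$ and $K\ge2$. Put $\ell=hK$, $\theta=\pi/\ell$, and
$$\rho_*=1\ \text{ if }h=1,\qquad \rho_*=\cos\frac{\pi}{2K}\ \text{ if }h\ge2 .$$
A *ring module* has state $z\in\mathbb R^\ell$, extended to all integer indices by $z_{j+\ell}=-z_j$. For $j=kh+l$ with $0\le l<h$, it obeys
$$\dot z_j=-z_j+\alpha_j\kappa(z_{j-1}-z_j)-\beta_j\kappa z_j+\rho\,\frac{\eta_k\sin((h-l)\theta)\,z_{kh}+\eta_{k+1}\sin(l\theta)\,z_{(k+1)h}}{\sin(h\theta)}. \tag{4}$$
The constants satisfy $\kappa>0$ and $0<\rho<\rho_*$. The gains $\alpha_j,\beta_j\in[0,1]$ have period $\ell$, and $\beta_j$ is present only when $h$ divides $j$. The gains $\eta_k\in[0,1]$ have period $K$. Each gain multiplies a matrix of rank one, so the module has $\ell+2K$ terms.

**Lemma III.2 (A tunable ring).** *System (4) is exponentially stable, uniformly over time-varying gains. There is a subspace $\mathcal V\subset\mathbb R^\ell$ of dimension at most $2h$ with the following property. Let finitely many nonreal numbers $s=-\sigma+\mathrm i\omega$ satisfy*
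$$\sigma>1-\rho_*+\omega\tan\frac{\pi}{2\ell}. \tag{5}$$
*Then $\kappa$ and $\rho$ can be fixed so that, for each of these $s$, some constant gains give (4) an invariant plane in $\mathcal V$ with eigenvalues $s,\bar s$. The entries $z_h,z_{2h}$ are coordinates on that plane.*

*Proof.* The two sine coefficients in (4), divided by $\sin(h\theta)$, are nonnegative and sum to
$$\frac{\cos((h-2l)\theta/2)}{\cos(h\theta/2)}\le\frac1{\rho_*}.$$
At an index where $|z_j|$ is largest, the terms with $\alpha_j$ and $\beta_j$ cannot increase $|z_j|$. Hence $\max_j|z_j|$ decays at rate at least $1-\rho/\rho_*$.

Let $\mathcal V$ consist of the real parts of the complex sequences with $v_{j+h}=e^{-\mathrm i\pi/K}v_j$. These sequences form a complex space of dimension $h$, so $\dim\mathcal V\le2h$. For each $s$, put
$$a=\frac{\omega}{\sin\theta},\qquad b=1-\sigma+\omega\tan\frac\theta2,\qquad\text{so that}\qquad 1+s=b+a(e^{\mathrm i\theta}-1). \tag{6}$$
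By (5), $b<\rho_*$. Choose $\rho\in(0,\rho_*)$ above all these values of $b$, and choose $\kappa$ large enough that the gains below lie in $[0,1]$.

If $b\ge0$, take $\alpha_j\kappa=a$, $\beta_j=0$ and $\eta_k\rho=b$. On the sequence $v_j=e^{-\mathrm ij\theta}$, the last term of (4) equals $bv_j$. By (6), $v$ is an eigenvector with eigenvalue $s$.

If $b<0$, put $a'=a-b$ and $\tau=a/a'\in(0,1)$, so that $1+s=a'(\tau e^{\mathrm i\theta}-1)$. Take $\eta_k=0$, and $\alpha_j\kappa=a'$ when $h\nmid j$. When $h\mid j$, take $\alpha_j\kappa=a'\tau^h$ and $\beta_j\kappa=a'(1-\tau^h)$. Substitution shows that $v_j=\tau^{-(j\bmod h)}e^{-\mathrm ij\theta}$ is an eigenvector with eigenvalue $s$.

In both cases $\operatorname{Re}v$ and $\operatorname{Im}v$ lie in $\mathcal V$. The ratio $v_{2h}/v_h=e^{-\mathrm i\pi/K}$ is not real, which proves the last claim. ∎

**Theorem III.3 (Safe multi-task controller).** *If every nonreal pole of every task satisfies (5), then $\mathcal J_N=0$ for*
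$$N=\lfloor n/2\rfloor(\ell+2K+4hm+4p)+2n(1+m+p)+m+p. \tag{7}$$

The number of tasks does not appear in (7), because all tasks share the same modules. With $h=1$ and $K$ large, the theorem covers every finite family of stable tasks. The weights in the construction grow as the error tends to zero.

*Proof.* Add small multiples of the identity to the diagonal blocks of a real Schur form of each $A_i$. This makes the poles simple, keeps real poles real, preserves (5), and changes the tasks arbitrarily little in $\mathcal H_2$. Each transfer matrix $G_i$ is now a sum of at most $\lfloor n/2\rfloor$ second-order terms with nonreal poles and at most $n$ first-order terms.

Fix $R>1$ and assemble three stages.

1. An input filter $\dot{\tilde u}=-R\tilde u+Ru$.
2. A bank of $\lfloor n/2\rfloor$ ring modules and $n$ scalar modules $\dot z=-z+(\eta\rho'-\beta\kappa)z$, with gains $\eta,\beta$ and a constant $0<\rho'<1$. For $\rho'$ close to one and $\kappa$ large, a scalar module reaches every real pole in the family.
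3. An output filter $\dot y=-Ry+R\tilde y$.

Each filter coordinate uses one rank-one term, a self-connection of weight $1-R$ operated at gain one.

Connect each entry of $\tilde u$ to each scalar module, and to each vector of a basis of $\mathcal V$ in each ring. Form $\tilde y$ from the scalar modules and the entries $z_h,z_{2h}$ of each ring. Implement every such connection by two rank-one terms with large opposite weights. Their gains can then give the connection any of the finitely many values required below. The total number of terms is (7).

The assembled system is block triangular with bounded couplings. Each diagonal block is uniformly exponentially stable under time-varying gains, so the whole system is too. Every state coordinate has a term acting on it alone, so the vectors $g_k$ span the state space. Lemma III.1 therefore applies.

For task $i$, assign each term of $G_i$ to its own module and tune the module to the poles of that term. For a ring, direct the input into the invariant plane of Lemma III.2 and read the output from $z_h,z_{2h}$. This realizes any second-order term with those poles. Disconnect the unused modules. The resulting transfer matrix is $\big(\frac R{s+R}\big)^2G_i(s)$, which tends to $G_i$ in $\mathcal H_2$ as $R\to\infty$ by dominated convergence. ∎

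## IV. Bounds on the size of a safe controller

### A. Upper bounds

**Theorem IV.1 (Sufficient size).** *The following hold.*

1. *$N^\star(\zeta,\omega_0)\le3L\lfloor n/2\rfloor+6n(m+p)$ for every $\omega_0\ge0$.*
2. *If $\omega_0>0$, then $N^\star(\zeta,\omega_0)\le L\lfloor n/2\rfloor+O(L^{2/3})$, with a constant that depends only on $n,m,p,\omega_0$.*
3. *For one second-order task whose poles have damping ratio greater than $\zeta$, we have $\mathcal J_L=0$.*

*Proof.* A damping ratio greater than $\zeta$ implies $\sigma>\omega\tan(\pi/2L)$. Thus (5) holds with $h=1$ and $K=L$, and (7) gives part 1.

For part 2, take $h=\lceil L^{1/3}\rceil$ and $K=\lceil(L+2h^2/\omega_0)/h\rceil\ge2$. Since $\zeta\ge\sin(\pi/2L)\ge1/L$, nonreal poles have $\sigma>\omega_0/L$. Convexity gives $\tan(\pi/2\ell)\le(L/\ell)\tan(\pi/2L)$. Hence
$$\sigma-\omega\tan\frac{\pi}{2\ell}>\frac{\omega_0(\ell-L)}{L\ell}\ge\frac{2h^2}{\ell^2}\ge1-\cos\frac\pi{2K}.$$
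So (5) holds, and $\ell+2K+4hm=L+O(L^{2/3})$.

For part 3, suppose first that the poles are real. Put $A_1$ in triangular form. Then $W=I+A_1$ is triangular with diagonal entries below one, so it is safe.

If the poles are not real, use (6) with $\theta=\pi/L$, so that $b<1$. Define
$$(Wz)_j=bz_j+a(z_{j-1}-z_j),\qquad j=1,\dots,L,\qquad z_0=-z_L .$$
Along (2), the largest entry in modulus decays at rate at least $1-\max\{b,0\}$, so $W$ is safe. The matrix $W-I$ has an invariant plane with eigenvalues $s,\bar s$. Choose $B$ and $C$ to realize the task on that plane. ∎

### B. Lower bounds

Let $\mathcal P_N$ be the set of eigenvalues of $A_D$, over all safe $W\in\mathbb R^{N\times N}$ and all $D\in\mathcal D$. By Theorem II.1, $DW$ is safe whenever $W$ is. We may therefore take $D=I$ when studying $\mathcal P_N$.

**Lemma IV.2 (Poles must be matched).** *If $\mathcal J_N=0$, every pole of every task lies in the closure $\overline{\mathcal P}_N$.*

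*Proof.* Let $g$ be an entry of a task's transfer matrix with a pole at $s_0$. There are approximants $a_k/b_k\to g$ in $\mathcal H_2$, with polynomials of degree at most $N$ and all roots of $b_k$ in $\mathcal P_N$. The convergence is pointwise on the open right half-plane.

Normalize the coefficients of the pair $(a_k,b_k)$ and pass to a nonzero limit $(a,b)$. Then $a=bg$, so $b\not\equiv0$ and $b(s_0)=0$. By Hurwitz's theorem, roots of $b_k$ converge to $s_0$. ∎

**Theorem IV.3 (Poles of a safe network).**

1. *Every $s=-\sigma+\mathrm i\omega\in\overline{\mathcal P}_N$ satisfies $\omega\le32N(1+\sigma)$.*
2. *If $0<\gamma_0<\pi/(2N)$, the points of $\mathcal P_N$ with damping ratio at most $\sin\gamma_0$ form a bounded set.*

Part 1 shows that a pole with $\sigma\ge1$ requires at least $\omega/(64\sigma)$ neurons. Part 2 gives the sharp constant for fast poles, and with it our main result.

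**Corollary IV.4 (Size of a safe controller).** *Fix $n\ge2$, $m$, $p$ and $\omega_0\ge0$.*

1. *$N^\star(\zeta,\omega_0)\ge L$, and hence $N^\star(\zeta,\omega_0)=\Theta(1/\zeta)$.*
2. *If $n\in\{2,3\}$ and $\omega_0>0$, then*
$$N^\star(\zeta,\omega_0)=\frac{\pi}{2\zeta}+O(\zeta^{-2/3}).$$
3. *$\mathcal J_N=0$ holds for every single second-order task with damping ratios greater than $\zeta$ if and only if $N\ge L$.*

*Proof.* If $N<L$, choose $\arcsin\zeta<\gamma_1<\gamma_0<\pi/(2N)$. A pole of damping ratio $\sin\gamma_1$ and sufficiently large modulus lies outside $\overline{\mathcal P}_N$. By Lemma IV.2, any task with this pole has $\mathcal J_N>0$. The upper bounds are those of Theorem IV.1. ∎

For example, covering every second-order controller with damping ratio above $0.05$, one at a time, takes exactly $32$ neurons.

The proof of Theorem IV.3 works in the plane of an oscillating mode. With full gains, the state spirals in that plane. While no neuron input changes sign, reduced gains can instead drive it along a tangent of the spiral. There are at most $N$ sign changes per half-turn, so the spiral can be replaced by a polygon with few sides. If $N$ is too small, that polygon winds outward.

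Let $W$ be safe, and let $Wv=\lambda v$ with $v\ne0$, $\lambda=1+s$ and $\omega>0$. With the norm of (3), define
$$f(z)=\|\operatorname{Re}(zv)\|,\qquad z\in\mathbb C .$$
This is a norm on the real vector space $\mathbb C$, because $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent. For each $k$ with $v_k\ne0$, call the line $\{z:\operatorname{Re}(\lambda zv_k)=0\}$ a *wall*.

**Lemma IV.5 (Spirals and tangents).** *For all $T\ge0$,*
$$f(e^{\lambda T}z)\le e^Tf(z). \tag{8}$$
*Suppose that $t>0$ and that the open segment from $z$ to $(1+t\lambda)z$ meets no wall. If $0<\varepsilon<1$ and $\tau:=t(1-\varepsilon)/\varepsilon<1$, then*
$$f\big((1+(1-\varepsilon)t\lambda)z\big)\le\frac{f(z)}{1-\tau}. \tag{9}$$

*Proof.* Inequality (8) follows from (3) with $D=I$.

For (9), put $x=\operatorname{Re}(zv)$, $x'=x+tWx$ and $y=\varepsilon x+(1-\varepsilon)x'$. No wall is crossed, so corresponding entries of $Wx$ and $Wx'$ never have opposite signs. Since $Wy=\varepsilon Wx+(1-\varepsilon)Wx'$, there is $D\in\mathcal D$ with $\varepsilon Wx=DWy$. Therefore
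$$x=y-\tau DWy=\tau\big((\tau^{-1}-1)I-A_D\big)y,$$
and (3) gives $\|x\|\ge(1-\tau)\|y\|$. ∎

*Proof of Theorem IV.3.* Since $\mathcal P_1$ is real, assume $N\ge2$.

*Part 1.* It suffices to treat $s\in\mathcal P_N$. Suppose that $\omega>32N(1+\sigma)$, and put $t=1/(2N\omega)$. Then $2t(1+\sigma)<1/(32N^2)$, so
$$0<\arg(1+2t\lambda)\le\frac{1/N}{1-2t\sigma}<\frac\pi{2N}.$$
Divide the upper half-plane into $2N$ equal sectors, and select $N$ of them whose interiors meet no wall.

Start at $z=1$ and follow the spiral in (8). On reaching the initial edge of a selected sector, multiply the current point by $1+t\lambda$, then resume the spiral. By (9), with $2t$ in place of $t$ and $\varepsilon=1/2$, each such step multiplies $f$ by at most $(1-2t)^{-1}$.

We reach the negative real axis at a point $(1+t\lambda)^Ne^{\lambda T}$ with $0\le T\le\pi/\omega$. On the real axis $f(z)=|z|f(1)$, so
$$N\ln|1+t\lambda|\le\sigma T-N\ln(1-2t)\le\frac{\pi\sigma+2}{\omega}<\frac{\pi}{32N}.$$
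On the other hand,
$$|1+t\lambda|^2\ge1-2t\sigma+\frac1{4N^2}\ge1+\frac7{32N^2}.$$
Using $\ln(1+x)\ge x/(1+x)$ and $N\ge2$, we get $N\ln|1+t\lambda|>3.3/(32N)$. This is a contradiction.

*Part 2.* Let $s\in\mathcal P_N$ have damping ratio at most $\sin\gamma_0$ and large modulus. Then $\sigma/\omega\le\tan\gamma_0<1$, and $\sigma\ge1$ by part 1. Hence $\lambda=\mathrm i|\lambda|e^{\mathrm i\gamma}$ with $0\le\gamma\le\gamma_0$. Add arbitrary lines through the origin until there are exactly $N$ walls. Lemma IV.5 remains valid.

Let $0<t<1$, and suppose that the open segment from $z$ to $(1+t\lambda)z$ meets no wall. Then (9) with $\varepsilon=\sqrt t$ and the triangle inequality give
$$f((1+t\lambda)z)\le\chi(t)f(z),\qquad \chi(t)=\frac{(1-\sqrt t)^{-1}+\sqrt t}{1-\sqrt t}. \tag{10}$$
The function $\chi$ is increasing and tends to $1$ as $t\to0$.

By (8), any two values of $f$ on the unit circle have ratio at most $e^{\pi\sigma/\omega}<24$. Put $t_*=50/|\lambda|$, and let $|\lambda|$ be so large that $t_*<1$ and $\chi(t_*)\le2$. Since $|1+t_*\lambda|\ge49$, inequality (10) fails at $t_*$ for every $z\ne0$. Thus every ray $t\mapsto(1+t\lambda)z$ meets a wall at some $t\in(0,t_*)$.

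Start at a nonzero point $z_0$ of a wall. Let $z_j=(1+t_j\lambda)z_{j-1}$ be the point where the ray from $z_{j-1}$ meets the next wall, so that $t_j<t_*$. The angles $\delta_j=\arg(1+t_j\lambda)$, for $j=1,\dots,N$, sum to $\pi$. Hence $z_N$ is a negative multiple of $z_0$.

The identity $\operatorname{Re}[e^{-\mathrm i\gamma}(1+t_j\lambda)]=\cos\gamma$ gives
$$|1+t_j\lambda|=\frac{\cos\gamma}{\cos(\delta_j-\gamma)},\qquad|\delta_j-\gamma|<\frac\pi2 .$$
Multiply the inequalities (10) for the $N$ steps and use the concavity of $\ln\cos$:
$$\chi(t_*)\ge\Big(\prod_{j=1}^N|1+t_j\lambda|\Big)^{1/N}\ge\frac{\cos\gamma}{\cos(\pi/N-\gamma)}\ge\frac1{\cos\frac\pi N+\sin\frac\pi N\tan\gamma_0}.$$
The last quantity exceeds one, because $\gamma_0<\pi/(2N)$, and it does not depend on $W$ or $\lambda$. Since $\chi(50/|\lambda|)\to1$ as $|\lambda|\to\infty$, the modulus of $\lambda$ is bounded. ∎

Theorem IV.3 does not exclude that a network of fixed size reaches arbitrarily small damping at a moderate frequency. The next result does.

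**Theorem IV.6 (Lower bound at a fixed frequency).** *Let $\omega>0$ and $0<\nu<\frac1\pi\arctan\omega$. There is $c>0$, depending only on $\omega$ and $\nu$, such that for $\sigma>0$,*
$$-\sigma+\mathrm i\omega\in\overline{\mathcal P}_N\quad\Longrightarrow\quad N\ge c\,\sigma^{-\nu/2}.$$

As $\sigma\to0$, a ring reaches this pole with $O(\omega/\sigma)$ neurons, so the required size lies between two powers of $1/\sigma$. As in the theory of P-matrices [15], the proof constrains eigenvalues through the signs of determinants.

*Proof.* It suffices to treat small $\sigma$. To cover the closure, let $W$ be safe and let $A=W-I$ have eigenvalues $s_1,\dots,s_N$, where $s_1=-\sigma+\mathrm i\omega_1$ and $|\omega_1-\omega|\le\sigma$. All constants below depend only on $\omega$ and $\nu$.

*Step 1: a trace inequality.* For $r>0$, $T\ge0$ and $D\in\mathcal D$,
$$\det(rI-A_D+re^{AT})=\det(rI-A_D)\,\det\big(I+r(rI-A_D)^{-1}e^{AT}\big)>0 .$$
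Indeed, $A_D$ is Hurwitz, and $r(rI-A_D)^{-1}e^{AT}$ has norm less than one by (3). Put $X=rI-A+re^{AT}$, and let $e_k$ be the $k$-th coordinate vector. The ratio of the determinants for $D=I-e_ke_k^\top$ and $D=I$ equals $1+(WX^{-1})_{kk}$. Summing over $k$ gives
$$N+\sum_{j=1}^N\frac{1+s_j}{r-s_j+re^{s_jT}}>0. \tag{11}$$

*Step 2: averaging over $T$.* Set
$$r=\sigma^{-1/2},\qquad T_0=\frac1{\omega_1}\Big(\pi-\arctan\frac{\omega_1}{r+\sigma}\Big),\qquad q(s)=-\frac{re^{sT_0}}{r-s}.$$
Then $|q(s)|<1$ for $\operatorname{Re}s<0$, and $q(s_1)=re^{-\sigma T_0}/|r-s_1|=1-O(\sigma)$.

Put $T=T_0+t/r$ in (11) and expand each fraction as a geometric series. Integrate against the probability density $t^{-\nu}e^{-t}/\Gamma(1-\nu)$ on $t>0$. This yields
$$N+\sum_{j=1}^N\operatorname{Re}H(s_j)\ge0,\qquad H(s)=\frac{1+s}{r-s}\sum_{l\ge0}q(s)^l\Big(1-\frac{ls}r\Big)^{\nu-1}. \tag{12}$$

*Step 3: points with $q$ away from one.* For $\operatorname{Re}s<0$ and $r\ge1$ we have $|1+s|\le|r-s|$. The total variation of $x\mapsto(1-xs/r)^{\nu-1}$ on $[0,\infty)$ is at most $\int_0^\infty(1+x^2)^{\nu/2-1}dx<\infty$. Summation by parts therefore gives
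$$|H(s)|=O\big(|1-q(s)|^{-1}\big). \tag{13}$$

*Step 4: points with $q$ near one.* Suppose that $|1-q(s)|<\delta$, with $\delta$ small. By symmetry, assume $\operatorname{Im}s\ge0$. From $r/|r-s|>1-\delta$ we obtain $|s|/r=O(\sqrt\delta)$, and then $|1+e^{sT_0}|=O(\sqrt\delta)$. Hence $sT_0$ is within $O(\sqrt\delta)$ of a positive odd multiple of $\mathrm i\pi$. Also $T_0\to\pi/\omega$ as $\sigma\to0$. Given a small $\varepsilon>0$, we can thus fix $\delta$ so that, for small $\sigma$,
$$|s|\le\varepsilon r,\qquad-\varepsilon\le\operatorname{Re}s<0,\qquad\operatorname{Im}s\ge\omega-\varepsilon. \tag{14}$$

Put $a=-r/s$. Then $\operatorname{Re}a>0$, $|a|\ge1$, and $(1-ls/r)^{\nu-1}=a^{1-\nu}(l+a)^{\nu-1}$. The numbers $b_l=\Gamma(l+\nu)/l!$ satisfy $\sum_lb_lq^l=\Gamma(\nu)(1-q)^{-\nu}$, and $b_l=l^{\nu-1}+O(l^{\nu-2})$ for $l\ge1$. Moreover,
$$\sum_{l\ge0}\big|(l+a)^{\nu-1}-b_l\big|=O(|a|^\nu).$$
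To see this, bound the two terms separately for $l\le|a|$, and use $|(l+a)^{\nu-1}-l^{\nu-1}|\le|a|l^{\nu-2}$ for $l>|a|$. Since $|a||1+s|/|r-s|\le|1+s|/|s|=O(1)$, it follows that
$$H(s)=H_0(s)+O(1),\qquad H_0(s)=\Gamma(\nu)\,\frac{1+s}{r-s}\,a^{1-\nu}(1-q(s))^{-\nu}.$$

By (14), $\arctan(\omega-\varepsilon)\le\arg(1+s)\le\pi/2$, $\arg(r-s)=O(\varepsilon)$ and $\arg a=\pi/2+O(\varepsilon)$. Also $|\arg(1-q)|<\pi/2$. Adding the arguments,
$$\frac\pi2+\arctan\omega-\nu\pi-O(\varepsilon)\le\arg H_0(s)\le\pi+O(\varepsilon).$$
Because $\nu\pi<\arctan\omega$, a small fixed $\varepsilon$ gives $\operatorname{Re}H_0(s)\le-c_1|H_0(s)|$ with $c_1>0$.

*Step 5: conclusion.* By (13) and Step 4, every $\operatorname{Re}H(s_j)$ is bounded above by a constant. For small $\sigma$, Step 4 applies to $s_1$, and
$$|H_0(s_1)|\ge c_2r^{-\nu}\sigma^{-\nu}=c_2\sigma^{-\nu/2}$$
with $c_2>0$. Now (12) gives $c_1c_2\sigma^{-\nu/2}=O(N)$. ∎

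### C. Quadratic certificates

Call $W$ *quadratically safe* if some $P\succ0$ satisfies $A_D^\top P+PA_D\prec0$ for all $D\in\mathcal D$. This implies safety, and it is the property certified by the Euclidean conditions for strong contraction in [7], [8]. With $x_+=\max\{x,0\}$, define
$$\psi(\lambda)=\frac1{2\pi}\int_0^{2\pi}\big(\operatorname{Re}\lambda+|\lambda|\cos\vartheta\big)_+d\vartheta=\frac{|\lambda|}{\pi}(\sin\beta-\beta\cos\beta),\qquad\beta=\pi-|\arg\lambda| .$$

**Theorem IV.7 (Poles under a quadratic certificate).** *A nonreal number $s$ is an eigenvalue of $A_D$, for some $D\in\mathcal D$ and some quadratically safe $W$ of some size, if and only if $\psi(1+s)<1$.*

For any fixed damping ratio below one, all sufficiently fast poles are thus excluded, regardless of the number of neurons. On the line $\sigma=1$, the condition is $\omega<\pi$. In particular, no quadratically safe network has the poles $-1\pm4\mathrm i$ of Remark 2. A safe ring of seven neurons does have them, since $4\tan(\pi/14)<1$.

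*Proof.* The matrix $DW$ has the same certificate as $W$, so we may take $D=I$. Maximizing over the gains shows that quadratic safety means
$$\sum_k\big((Px)_k(Wx)_k\big)_+<x^\top Px\qquad\text{for all }x\ne0 .$$
Let $Wv=\lambda v$ with $v\ne0$ and $\lambda=1+s$, and put $c_k=\overline{(Pv)_k}\,\lambda v_k$. For $x=\operatorname{Re}(e^{\mathrm i\vartheta}v)$ there are phases $\varphi_k$ with
$$2(Px)_k(Wx)_k=\operatorname{Re}c_k+|c_k|\cos(2\vartheta+\varphi_k).$$
Averaging over $\vartheta$ gives $\sum_k\psi(c_k)<v^*Pv$. The value $\psi(\lambda)$ is also the average of $(\operatorname{Re}[\lambda(1+e^{\mathrm i\vartheta})])_+$, so $\psi$ is subadditive and positively homogeneous. Since $\sum_kc_k=\lambda v^*Pv$, we conclude that $\psi(\lambda)<1$.

Conversely, let $\psi(\lambda)<1$, and let $\Lambda$ be the real $2\times2$ matrix of multiplication by $\lambda$. In the notation of Lemma III.1, with $N\ge2$, take
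$$g_k=\big(\cos\tfrac{\pi k}N,\ \sin\tfrac{\pi k}N\big)^\top,\qquad w_k^\top=\tfrac2Ng_k^\top\Lambda .$$
Then $UV^\top=\Lambda$, so $\lambda$ is an eigenvalue of $W=V^\top U$. For a phase $\varphi$ that depends on $z$,
$$z^\top F_Dz\le\frac{|z|^2}N\sum_{k=1}^N\Big(\operatorname{Re}\lambda+|\lambda|\cos\big(\tfrac{2\pi k}N+\varphi\big)\Big)_+ .$$
These Riemann sums converge to $\psi(\lambda)$ uniformly in $\varphi$. For large $N$, therefore, $z^\top F_Dz\le(1-\mu)|z|^2$ with $\mu>0$.

Along (2), with $z=U\xi$, the derivative of $|z|^2+\varepsilon|\xi|^2$ is at most
$$-2\mu|z|^2-2\varepsilon|\xi|^2+2\varepsilon|\xi||V^\top z| .$$
For small $\varepsilon>0$ this is negative whenever $\xi\ne0$. Hence $P=U^\top U+\varepsilon I$ is a certificate. ∎

## V. Conclusion and future work

The controller of [1] can approximate any finite family of stable tasks while remaining safe under arbitrary bias signals. For fixed dimensions and $n\ge2$, its worst-case size is inversely proportional to the damping ratio. A ring is worst-case optimal for one second-order task. The same size, up to lower-order terms, serves arbitrarily many second-order tasks whose nonreal poles are bounded away from the origin.

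Three questions remain open. We do not know whether the factor $\lfloor n/2\rfloor$ in the upper bounds is necessary. At a fixed frequency, the exponent in Theorem IV.6 does not match the exponent one of the ring. Finally, our lower bounds show that the optimal cost is positive below the threshold, but they do not determine its value.

## References

[1] U. Casti, G. Baggio, S. Zampieri, and F. Pasqualetti, "Controllable neural architectures for multi-task control," arXiv:2501.19059, 2025.

[2] E. Williams et al., "Expressivity of neural networks with random weights and learned biases," arXiv:2407.00957, 2024.

[3] A. Giannou, S. Rajput, and D. Papailiopoulos, "The expressive power of tuning only the normalization layers," in *Conference on Learning Theory*, 2023.

[4] "Echo states, synchronization, and universality for continuous-time recurrent neural networks," arXiv:2612.30242, 2026.

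[5] J. P. Hespanha and A. S. Morse, "Switching between stabilizing controllers," *Automatica*, vol. 38, no. 11, pp. 1905–1917, 2002.

[6] A. Davydov, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean contraction analysis of continuous-time neural networks," arXiv:2110.08298, 2021.

[7] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, "Euclidean contractivity of neural networks with symmetric weights," arXiv:2302.13452, 2023.

[8] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning," arXiv:2604.00119, 2026.

[9] "Global stability certificates for asymmetric firing-rate networks," arXiv:2612.15707, 2026.

[10] L. Kozachkov, M. Ennis, and J.-J. Slotine, "RNNs of RNNs: Recursive construction of stable assemblies of recurrent neural networks," arXiv:2106.08928, 2021.

[11] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, pp. 167–184, 1946.

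[12] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[13] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, vol. 13, pp. 59–64, 1989.

[14] F. Mastrogiuseppe and S. Ostojic, "Linking connectivity, dynamics, and computations in low-rank recurrent neural networks," *Neuron*, vol. 99, no. 3, pp. 609–623, 2018.

[15] R. B. Kellogg, "On complex eigenvalues of M and P matrices," *Numerische Mathematik*, vol. 19, pp. 170–175, 1972.
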